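\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\baselinestretch}{1.2}

\newtheorem{que}{Key Question}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bl}{\underline{b}}
\newcommand{\bu}{\overline{b}}
\newcommand{\opt}{sw^{\rm opt}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of the Block Size Welfare Bounds for Blockchain Order Books under Ordered Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a blockchain-based order book, miners pair buyers with sellers so as to collect the most fees. Liu and Duan state that a suitable block size bounds the price of anarchy (PoA) by $\bu/\bl$, the ratio of the largest to the smallest order quantity. The bound is exact when the designer knows the traders' values, and asymptotic when only their i.i.d.\ distributions are known. We derive both bounds from one counting inequality and the variance of a binomial variable. The proof needs no densities or normal approximation, and it gives an explicit convergence rate. It applies to \emph{ordered} fees, under which the best traders that fit in one block outbid the rest. This is the situation evaluated in the original welfare proofs, and in it we cover the mechanism's whole parameter range $\psi\in(0,1)$. For Liu and Duan's own fee profile, including its mixed part, we obtain the complete-information bound in full and the asymptotic bound for $\psi<1/2$. We do not prove the two stronger readings of their statement, because both are false. The asymptotic bound can fail at their profile for every $\psi\geq1/2$, and there are markets in which no Nash equilibrium of the fee game meets either bound.
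\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivations}

A blockchain-based order book (BBOB) leaves the matching of orders to miners. A miner is paid per transaction, so he may break up one valuable trade to form two nearly worthless ones. Liu and Duan \cite{LD} modeled this conflict and proposed the adjustable block size (ABS) mechanism, which makes a block just large enough to hold the efficient trades.

Their main result is the welfare guarantee of ABS: the price of anarchy (PoA) is at most $\bu/\bl$, and equals $1$ when all orders have the same quantity. It has a complete-information form \cite[Theorem~3]{LD} and a large-market, incomplete-information form \cite[Theorem~4]{LD}. The proof of the first goes through the possible positions of the supply and demand curves. The proof of the second splits the order statistics into three ranges, approximates them by normal variables, and passes to integrals of quantile functions. Each is carried out once for equal quantities and again for unequal ones.

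\begin{que}
Is there one elementary reason for all these welfare bounds?
\end{que}

There is. If the best traders offer the highest fees, then each unit of error in the block size displaces a bounded number of traders. It remains only to predict the efficient number of trades, and that number lies between two binomial variables with the same mean. Since this argument isolates what is needed from the fees, it raises a second question.

\begin{que}
For which fee behavior does the guarantee hold?
\end{que}

The formula for the PoA in \cite[Eq.~(19)]{LD} evaluates welfare at an explicit fee profile, which is presented there as a Nash equilibrium. We find that the welfare claim and the equilibrium claim have to be kept apart.

Our tools come from the study of double auctions. Niu and Parsons \cite{NP} examined how maximizing trade volume lowers efficiency. The exchange step below, which replaces a matched order by a more competitive one, appears in their Lemma~2. Colini-Baldeschi \emph{et al.} \cite{CB} showed that a fixed price balancing expected supply and demand is nearly efficient in large markets. We borrow their idea of counting the willing traders at that price. Muir and Borovkov \cite{MB} proved asymptotic normality of the efficient quantity and surplus, which is finer information than we need. Capponi \emph{et al.} \cite{CCD} studied priority fees in a different model, in which traders face a liquidity supplier. We know of no earlier proof of the ABS guarantee besides that of \cite{LD}.

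\subsection{Contributions}

The model, the mechanism and the bound $\bu/\bl$ are due to Liu and Duan. We use their definitions and none of their lemmas, propositions or theorems.

\begin{itemize}
\item \emph{One inequality for every block size}: Under ordered fees (Definition~\ref{def:ordered}), welfare falls short of $\bl/\bu$ times the optimum by at most an explicit multiple of the distance between the block size and the efficient number of trades (Proposition~\ref{prop:key}). This holds for all quantities in $[\bl,\bu]$ and all tie-breaking rules.

\item \emph{Short proofs of both ABS bounds}: The complete-information bound is the case of distance zero (Theorem~\ref{thm:complete}). For fixed i.i.d.\ distributions with positive gains from trade, a variance calculation gives the asymptotic bound (Theorem~\ref{thm:incomplete}). It holds for every $\psi\in(0,1)$ under ordered fees, and for $\psi<1/2$ under the profile of \cite{LD}.

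\item \emph{Counterexamples to the stronger readings}: Under the profile of \cite{LD}, the asymptotic bound can fail for all $\psi\geq1/2$ (Proposition~\ref{prop:psi}). That profile also need not be a Nash equilibrium, and no other choice of equilibrium restores the bounds in general (Proposition~\ref{prop:nash}). Our theorems are therefore statements about specified fees.
\end{itemize}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:any} and~\ref{sec:abs} address Key Question~1, and Section~\ref{sec:limits} addresses Key Question~2. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains all proofs.

\section{System Model and Problem Formulation}\label{sec:model}

We first recall the market of \cite{LD}, and then the fees and the performance measure.

\subsection{Buyers, Sellers, and Miners}

\subsubsection{Orders}
There are $K$ buyers and $N$ sellers, and we write $m=\min\{K,N\}$. The buyers' unit utilities $R_1\geq\cdots\geq R_K$ and the sellers' unit costs $C_1\leq\cdots\leq C_N$ lie in $[0,1]$. A trader's index is his \emph{rank}. The quantities $b_k$ and $q_n$ lie in $[\bl,\bu]$, where $\bl>0$. A pair $(k,n)$ has \emph{margin} $R_k-C_n$, and is \emph{compatible} if its margin is nonnegative. The efficient number of trades and their total margin are
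\begin{equation}
A_{th}=\big|\{i\leq m:R_i\geq C_i\}\big|,\qquad G=\sum_{i=1}^{A_{th}}(R_i-C_i).
\end{equation}
Since $R_i-C_i$ is nonincreasing in $i$, two traders of rank at most $A_{th}$ on opposite sides are always compatible, and two of rank greater than $A_{th}$ never are.

\subsubsection{Blocks}
The designer chooses a block size $A\in\mathbb{Z}^+$, and each trader then offers a nonnegative fee. A block consists of at most $A$ disjoint compatible pairs of still unmatched traders with positive fees. In each round $t=1,\ldots,T$, where $T\geq m/A$, the miner selects a block of maximum total fee \cite[Problem~(16)]{LD}. We allow ties to be broken in any way.

\subsubsection{Payoffs}
If $(k,n)$ is in block $t$, each of the two traders receives the surplus $\frac12\min\{b_k,q_n\}(R_k-C_n)$, pays his fee, and bears the delay cost $(t-1)d$, where $d\geq0$. Unmatched traders get zero. Fees are transfers to miners, so the social welfare is
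\begin{equation}\label{eq:sw}
sw=\sum_{t=1}^{T}\ \sum_{(k,n)\text{ in block }t}\Big(\min\{b_k,q_n\}(R_k-C_n)-2(t-1)d\Big).
\end{equation}
The social optimum $\opt$ is the maximum of (\ref{eq:sw}) when the designer also controls the fees and the blocks.

\subsection{Fee Profiles and PoA}

The fee profile of \cite[Eqs.~(28)--(31), (35)--(38)]{LD}, which we call the \emph{LD profile}, assigns a nonnegative baseline fee to each side. Let $\epsilon>0$ be the fee unit.
\begin{itemize}
\item If $A\geq A_{th}$, traders of rank at most $\min\{A,m\}$ offer their baseline plus $\epsilon$. The others offer the baseline.
\item If $A<A_{th}$, traders of rank at most $\min\{\lceil A_{th}/A\rceil A,m\}$ draw fees above the baseline independently, from one distribution per side. The others offer the baseline.
\end{itemize}
Our theorems need neither the baselines nor the distributions. They use only the following property.

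\begin{defin}[Ordered Fees]\label{def:ordered}
Let $a=\min\{A,m\}$. The fees are \emph{ordered} if, on each side, every trader of rank at most $a$ offers a positive fee that exceeds the fee of every trader of rank greater than $a$.
\end{defin}

By its definition, the LD profile is ordered whenever $A\geq A_{th}$. Positive fees that strictly decrease with rank are ordered for every $A$.

Following \cite[Eq.~(19)]{LD}, we evaluate the PoA at a given fee profile. Under complete information it is the supremum of $\opt/sw$ over instances with $\opt>0$. Under incomplete information it is $\E[\opt]/\E[sw]$ for given distributions, which is the ratio estimated in the proof of \cite[Theorem~4]{LD}.

\section{Welfare Analysis for an Arbitrary Block Size}\label{sec:any}

Everything we need about miners is contained in one deterministic statement.

\begin{prop}[Cost of a Wrong Block Size]\label{prop:key}
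Let $\kappa_A=2\bl+4dm/A$. For every instance, block size and tie-breaking rule,
\begin{equation}\label{eq:key}
\frac{\bl}{\bu}\,\opt-sw\ \leq\
\begin{cases}
\kappa_A\,|A-A_{th}|, & \text{if the fees are ordered,}\\
\kappa_A\,m, & \text{for arbitrary fees.}
\end{cases}
\end{equation}
\end{prop}

The reason is that, under ordered fees, the first block omits at most $|A-A_{th}|$ of the top $A_{th}$ traders on each side. This count limits the lost margin. It also limits the delay, since every later pair must contain one of the omitted traders.

\section{Guarantees of the Adjustable Block Size Mechanism}\label{sec:abs}

We now apply Proposition~\ref{prop:key} to the two block sizes proposed in \cite{LD}.

\subsection{ABS Mechanism for Complete Information}

A designer who knows the instance sets $A=A_{th}$. We assume $A_{th}\geq1$, since otherwise no trade is possible.

\begin{thm}[Complete Information]\label{thm:complete}
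Let $A=A_{th}$. Under any ordered fees, and in particular under the LD profile, $\mathrm{PoA}\leq\bu/\bl$. If moreover $\bl=\bu$, then $\mathrm{PoA}=1$.
\end{thm}

\subsection{ABS Mechanism for Incomplete Information}

Now the utilities and costs, before ranking, are drawn independently from CDFs $F_R$ and $F_C$ on $[0,1]$. The quantities may have any joint law on $[\bl,\bu]$ and may depend on the utilities and costs. We keep $F_R$, $F_C$, $\bl$, $\bu$, $d$ and $\rho=K/N>0$ fixed as $N$ grows. Let $\gamma=\E[\max\{R-C,0\}]$ for independent $R\sim F_R$ and $C\sim F_C$. We assume $\gamma>0$, since otherwise $\opt=0$ almost surely.

As in \cite{LD}, the mechanism is given a parameter $\psi\in(0,1)$ and a price $\eta$ that balances expected supply and demand, and it sets $A$ as follows:
\begin{equation}\label{eq:A}
\mu\triangleq NF_C(\eta)=K\big(1-F_R(\eta)\big),\qquad A=\lfloor\mu+N^{1-\psi}\rfloor.
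\end{equation}
Here $F_C(\eta)>0$. Otherwise $R\leq\eta<C$ almost surely, and $\gamma=0$.

\begin{thm}[Incomplete Information]\label{thm:incomplete}
In this setting, let $\kappa=2\bl+4d/F_C(\eta)$, and let $\pi_N$ be the probability that the realized fees are not ordered. For every $N$,
\begin{equation}\label{eq:rate}
\frac{\E[sw]}{\E[\opt]}\ \geq\ \frac{\bl}{\bu}-\frac{\kappa}{\bl\,\gamma\min\{1,\rho\}}\Big(N^{-\psi}+\sqrt{2/N}+\pi_N\Big).
\end{equation}
In each of the following cases, $\limsup_{N\to\infty}\mathrm{PoA}\leq\bu/\bl$, and $\mathrm{PoA}\to1$ if $\bl=\bu$:
\begin{enumerate}
\item[(a)] the fees are ordered, and $\psi\in(0,1)$;
\item[(b)] the fees are ordered whenever $A\geq A_{th}$, as in the LD profile, and $\psi\in(0,1/2)$.
\end{enumerate}
\end{thm}

Case (a) corresponds to the calculation in \cite[Section~VII-D]{LD}, which fills the first block in order of rank. That calculation goes on to argue that a second block is almost never needed. We do not need this step: an overflow may be likely, but it involves only $O(\sqrt N)$ pairs on average. In case (b) an overflow is unlikely, so the fees offered during one do not matter and no mixed strategy has to be analyzed.

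\emph{Theorems~\ref{thm:complete} and~\ref{thm:incomplete} answer Key Question~1: under ordered fees, ABS works because its block size is within $o(N)$ of $A_{th}$ on average, while the expected optimum is of order $N$.}

\section{Limits of the Guarantees}\label{sec:limits}

This section shows that the restrictions above cannot simply be removed. It plays no part in the proofs of the theorems. Both examples have unit quantities, so the bounds would assert full efficiency.

\subsection{The Mixed Part of the LD Profile}

Theorem~4 of \cite{LD} allows every $\psi\in(0,1)$, and the experiments there use $\psi=0.85$. If traders actually follow the mixed part of the LD profile, the range in Theorem~\ref{thm:incomplete}(b) is the largest possible.

\begin{prop}[Failure for $\psi\geq1/2$]\label{prop:psi}
Let $K=N$, $\bl=\bu=1$ and $d>0$. Let utilities be uniform on $[1/3,1]$ and costs uniform on $[0,2/3]$. For every $\psi\in[1/2,1)$, the LD profile with block size (\ref{eq:A}) satisfies $\limsup_{N\to\infty}\E[sw]/\E[\opt]<1$.
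\end{prop}

In this market, an overflow of even one pair makes all traders draw their fees from the same distribution. The fees then carry no information about rank.

\subsection{Nash Equilibria of the Fee Game}

In the fee game \cite[Game~1]{LD}, traders know the instance and choose their fees simultaneously. Call a buyer \emph{high} if his utility is in $[0.9,1]$ and \emph{low} if it is in $[0.7,0.75]$. Call a seller \emph{cheap} if his cost is in $[0,0.1]$ and \emph{dear} if it is in $[0.8,0.85]$.

\begin{prop}[Failure at Every Equilibrium]\label{prop:nash}
Consider a unit-quantity market made up of these four types, with at least $N$ high buyers, at least $N$ low buyers, and between $N/20$ and $N/10$ cheap sellers among its $N$ sellers. For every $A\geq N$, $d\geq0$ and tie-breaking rule, every pure or mixed Nash equilibrium satisfies
\begin{equation}
\E[sw]\leq\Big(1-\frac1{2250}\Big)\opt.
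\end{equation}
\end{prop}

Such a market has $A_{th}=N$, so Theorem~\ref{thm:complete} fails if ordered fees are replaced by equilibrium fees. The same goes for Theorem~\ref{thm:incomplete}. Take $K=4N$, make each buyer high with probability $1/2$ and each seller cheap with probability $1/15$, and draw values uniformly within each type. Then $\eta=0.95$, the block size (\ref{eq:A}) exceeds $N$ for every $\psi$, and the hypotheses of Proposition~\ref{prop:nash} hold with probability tending to one.

In particular, the LD profile with $A=A_{th}$ is not an equilibrium of these markets, contrary to \cite[Proposition~1]{LD}. The verification there treats a matched buyer's expected surplus as monotone in his rank. However, a low buyer can be paired only with a cheap seller, so he may value a place in the block more than a high buyer does.

\emph{This answers Key Question~2: ordered fees suffice for the guarantee, whereas equilibrium behavior does not.}

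\section{Conclusion}\label{sec:conclusion}

Under ordered fees, both welfare bounds of the ABS mechanism follow from counting the traders omitted from the first block. The same proof covers the LD profile under complete information, and under incomplete information for $\psi<1/2$. The bounds can fail at that profile for larger $\psi$, and they can fail at every Nash equilibrium. It remains to determine which distributions or pricing rules make ordered fees an equilibrium.

\section{Model Analysis}\label{sec:proofs}

\subsection{Analysis of an Arbitrary Block Size}

\textbf{Proof of Proposition~\ref{prop:key}.}

\emph{Optimum.} Any $j$ disjoint compatible pairs have total margin at most $\sum_{i\leq j}(R_i-C_i)\leq G$. Each margin is nonnegative, so $\opt\leq\bu G$. It therefore suffices to bound $\bl G-sw$.

\emph{Delay per pair.} If a pair is in block $t$, then all earlier blocks are full, since otherwise an earlier miner would have gained by adding it. Hence $(t-1)A\leq m$, and the pair's delay cost is at most $2dm/A$. There are at most $m$ pairs and $G\leq m$, so $\bl G-sw\leq\bl m+2dm^2/A\leq\kappa_Am$ for arbitrary fees.

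Now let the fees be ordered, and put
\[
a=\min\{A,m\},\qquad h=\min\{a,A_{th}\},\qquad H=\max\{a,A_{th}\},\qquad \Delta=H-h.
\]
Since $A_{th}\leq m$, we have $\Delta\leq|A-A_{th}|$.

\emph{Block 1 uses only ranks at most $a$.} It has at most $a$ pairs. If it contained a trader of rank greater than $a$, it would omit one of rank at most $a$ on the same side. Exchanging the two keeps the pair compatible and raises the total fee, a contradiction.

\emph{Block 1 has at least $h$ pairs.} Otherwise it is not full, and it omits a buyer and a seller of rank at most $h$. They are compatible and offer positive fees, so adding them raises the total fee, a contradiction.

\emph{Counting.} Thus block 1 consists of the top $H$ buyers and the top $H$ sellers, with the same number $r\leq\Delta$ omitted on each side. Utilities and costs lie in $[0,1]$, so its total margin is at least
\[
\sum_{i\leq H}(R_i-C_i)-r\ \geq\ G-(H-A_{th})-r\ \geq\ G-2\Delta.
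\]
Every later pair is compatible, so it has nonnegative margin and contains a trader of rank at most $A_{th}\leq H$. This trader is one of the $2r$ omitted ones, so at most $2\Delta$ pairs are delayed. By (\ref{eq:sw}),
\[
sw\ \geq\ \bl(G-2\Delta)-2\Delta\cdot\frac{2dm}{A}\ =\ \bl G-\kappa_A\Delta,
\]
which gives (\ref{eq:key}). \done

\subsection{Analysis of the ABS Mechanism}

\textbf{Proof of Theorem~\ref{thm:complete}.}
Put $A=A_{th}$ in (\ref{eq:key}) to get $(\bl/\bu)\opt\leq sw\leq\opt$. \done

\medskip
\textbf{Proof of Theorem~\ref{thm:incomplete}.}
Let $D$ count the buyers with $R_k>\eta$, and let $S$ count the sellers with $C_n\leq\eta$. Both are binomial with mean $\mu$, and hence have variance at most $\mu\leq N$. If $i\leq\min\{D,S\}$, then $R_i>\eta\geq C_i$. If $\max\{D,S\}<i\leq m$, then $R_i\leq\eta<C_i$. Therefore
\begin{equation}\label{eq:sandwich}
\min\{D,S\}\leq A_{th}\leq\max\{D,S\},
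\end{equation}
and so
\begin{equation}\label{eq:var}
\E\big[(A_{th}-\mu)^2\big]\leq\mathrm{Var}(D)+\mathrm{Var}(S)\leq2N.
\end{equation}
By (\ref{eq:A}), $\mu<A\leq\mu+N^{1-\psi}$. This gives $\kappa_A\leq\kappa$ and, together with (\ref{eq:var}), $\E|A-A_{th}|\leq N^{1-\psi}+\sqrt{2N}$. Taking expectations in (\ref{eq:key}),
\begin{equation}\label{eq:additive}
\frac{\bl}{\bu}\,\E[\opt]-\E[sw]\ \leq\ \kappa N\Big(N^{-\psi}+\sqrt{2/N}+\pi_N\Big).
\end{equation}
The designer could fix $m$ disjoint pairs before the values are drawn and put the compatible ones in one block. Hence $\E[\opt]\geq\bl\gamma m=\bl\gamma\min\{1,\rho\}N$. Dividing (\ref{eq:additive}) by $\E[\opt]$ proves (\ref{eq:rate}).

In case (a), $\pi_N=0$. In case (b), unordered fees require $A_{th}\geq A+1>\mu+N^{1-\psi}$, so (\ref{eq:var}) and Markov's inequality give $\pi_N\leq2N^{2\psi-1}\to0$. In both cases the limits follow from (\ref{eq:rate}) and $sw\leq\opt$. \done

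\subsection{Analysis of the Counterexamples}

\textbf{Proof of Proposition~\ref{prop:psi}.}
Here $\eta=1/2$ and $3N/4<A\leq3N/4+\sqrt N$. Take $N$ large enough that $A<N$, so that $T\geq2$. Let $\mathcal{E}$ be the event $A<A_{th}$. The variables $D$ and $S$ are independent with law $\mathrm{Bin}(N,3/4)$. By (\ref{eq:sandwich}), $\Prob(\mathcal{E})\geq\Prob(D>3N/4+\sqrt N)^2$, which has a positive limit by the central limit theorem.

On $\mathcal{E}$ we have $\lceil A_{th}/A\rceil A=2A\geq N$, so every trader randomizes. In this case the definitions \cite[Eqs.~(30), (31), (35), (36)]{LD} give zero baselines and the fee CDF $F$ determined by
\[
\Prob\big(\mathrm{Bin}(N-1,1-F(f))\geq A\big)=1-\frac{f-\epsilon}{d},\qquad \epsilon\leq f\leq\epsilon+d.
\]
This CDF is continuous and does not depend on the utilities or costs. We may thus draw all fees from $F$ in advance, independently of the instance, and use them when $\mathcal{E}$ occurs.

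Split each side into the $A$ traders with the highest drawn fees and the remaining $N-A$. The values in each of these four groups form an i.i.d.\ sample whose size tends to infinity. The quantile function of $F_R$ exceeds that of $F_C$ by $1/3$ everywhere. By the Glivenko--Cantelli theorem, with probability tending to one, pairing in sorted order matches the two high-fee groups compatibly, and likewise the two low-fee groups. When this and $\mathcal{E}$ both occur, block 1 consists of the high-fee groups and block 2 of everyone else. Then $sw\leq\sum_kR_k-\sum_nC_n$.

By the law of large numbers, this last quantity divided by $N$ tends to $1/3$ in probability. In contrast, matching buyers above $1/2$ with sellers below $1/2$ gives $(3/4+o(1))N$ pairs of average margin $1/2+o(1)$, and hence welfare $(3/8+o(1))N$, in probability. Since $3/8-1/3=1/24$, we have $\opt-sw\geq N/25$ with probability at least $\Prob(\mathcal{E})-o(1)$. The claim follows because $sw\leq\opt\leq N$ always. \done

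\medskip
\textbf{Proof of Proposition~\ref{prop:nash}.}
As $A\geq N$, a full first block leaves no seller, so all trades occur in block 1. Fix an equilibrium. Let $X$ be the number of sellers not matched with a high buyer, and let $x=\E[X]/N$. At least $X$ high buyers are unmatched, and assigning them to these sellers raises welfare by at least $0.05$ per seller. Hence $\opt-\E[sw]\geq xN/20$. Since $\opt\leq N$, it suffices to prove $x\geq2/225$.

We bound the probabilities of three events.
\begin{enumerate}
\item A buyer's surplus is at most $0.1$ with a dear seller and at most $0.5$ with a cheap one, so the buyers' total surplus is at most $0.14N$. Each buyer can secure zero by offering no fee, so the buyers' expected total payment is at most $0.14N$. By Markov's inequality, they pay $0.18N$ or more with probability at most $7/9$.
\item Again by Markov's inequality, $X\geq N/20$ with probability at most $20x$.
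\item At most $X$ low buyers trade, so some fixed low buyer $k$ trades with probability at most $x$. His equilibrium payoff is at most $0.4x$.
\end{enumerate}
With probability at least $2/9-21x$, none of the three events occurs. In that case $k$ is unmatched. More than $0.95N$ buyers trade and they pay less than $0.18N$ in total, so some matched buyer $j$ pays less than $0.2$. Since $X<N/20$, some cheap seller is matched with a high buyer $i$.

Suppose that $k$ offers $0.2$ instead, with the other fees unchanged. In the case just described, the miner can remove $j$, give that cheap seller to $k$, and, if $i\neq j$, give $j$'s seller to $i$. This block is feasible because high buyers are compatible with all sellers. It earns more than the old maximum, and hence more than any block without $k$. So $k$ is matched under every tie-breaking rule.

Whenever $k$ is matched, his partner is cheap and his payoff is at least $0.3-0.2=0.1$. Otherwise his payoff is zero. The equilibrium condition now gives $0.4x\geq0.1\,(2/9-21x)$, that is, $x\geq2/225$. \done

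\medskip
This proof uses only deviations to the fees $0$ and $0.2$. It therefore also applies to any finite grid of fees containing these two values, where a mixed equilibrium exists because the game is finite \cite{Nash}.

\end{document}
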